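# A Property-Based Characterization of $k$-Means on Weighted Euclidean Data Without Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Linkage-based clustering has been characterized by its input-output behavior. We give such a characterization for $k$-means. The central property is *locality*: re-clustering a union of output clusters returns the same clusters. Ackerman, Ben-David and Loker found that optimal $k$-means is local, while two standard versions of the Lloyd method are not. We show that this gap is inherent.

We consider deterministic or randomized $k$-clustering functions defined, for every $k$, on weighted Euclidean data of every dimension. Suppose that such a function is local, outputs fixed points of the Lloyd method, and never passes up a split that gains more than a constant times the cost of a merge. We prove that it returns the global $k$-means optimum on every data set on which no two clusterings have the same cost, and so on almost every data set. Conversely, optimal $k$-means has all three properties. We also prove that the first two properties alone make a function NP-hard to compute. Consequently, unless P = NP, no polynomial-time initialization makes the Lloyd method local on weighted data.

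## 1 Introduction

One way to choose among clustering methods is to decide how the output should behave, and then to ask which methods behave that way. This approach is most informative when a short list of properties determines a method. Such lists are known for single linkage and for the linkage-based family. The theory has had much less to say about $k$-means.

The case of $k$-means is complicated by the difference between the objective and the heuristics used to minimize it. Ackerman, Ben-David and Loker [1] showed that properties can detect this difference. In particular, optimal $k$-means is local: if a user discards some clusters and clusters the remaining data again, the remaining clusters come back. The Lloyd method, started from random or from furthest centroids, is not local.

This might seem to be a defect of those two initializations. Locality mentions no objective function, and greedy linkage algorithms satisfy it at no cost. Could a better heuristic be local without solving the $k$-means problem?

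We answer this question for functions defined on weighted Euclidean data, in all dimensions and for all $k$.

- **A characterization (Theorem 1).** Suppose that a local function outputs Lloyd fixed points and satisfies a weak condition relating splits to merges. Then it outputs the global optimum on every data set without ties in cost. In particular, on such data, locality turns optimality under moving one center into global optimality.
- **An impossibility result (Theorem 2).** Even without the condition on splits and merges, every local function that outputs Lloyd fixed points is NP-hard to compute.

Both results cover randomized functions. Neither assumes continuity, invariance, richness, consistency, or that the function optimizes anything.

### 1.1 Previous work

Much of the work on clustering properties follows Kleinberg's impossibility theorem [11]. Characterizations are known for single linkage [6, 7] and for linkage-based clustering [2], and Kuroda et al. [13] recently studied hierarchical versions of Kleinberg's axioms. Locality was introduced in [2], and is closely related to the cluster omission admissibility of Fisher and Van Ness [8]. Its probabilistic form comes from [1], the closest earlier work. We use the weighted setting of [3]. Wright [19] and Puzicha et al. [16] place axioms on objective functions, whereas we place them on outputs. The conflict between $k$-means and Kleinberg's axioms is examined in [12].

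Optimal $k$-means is NP-hard [4]. Local search by swapping centers gives a constant-factor approximation, but can stop a factor of nearly 9 from the optimum [10]. Manthey et al. [15] study the complexity of finding local optima. Our hardness result is of a different kind: on our instances fixed points are easy to find, and the difficulty comes from locality.

Several ideas used here have precedents. Comparing splits with merges goes back to ISODATA [5]. Vattani [18] steers Lloyd centers with weighted gadgets. The attraction of a center toward higher density is the mean-shift principle [9], and the abundance of Lloyd fixed points in high dimension is studied in [17]. In bargaining theory, Lensberg [14] derives an objective function from an analogue of locality together with other axioms.

## 2 Definitions and Formal Framework

A *data set* is a finite set $X$ of finitely supported real sequences, with the Euclidean norm, in which each point $x$ has a weight $w(x)>0$. Subsets keep their weights. A nonempty $S\subseteq X$ has total weight $w(S)$, weighted centroid $\mu(S)$, and
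$$\mathrm{cost}(S)=\sum_{x\in S}w(x)\|x-\mu(S)\|^2 .$$
A *$k$-clustering* is a partition into $k$ nonempty clusters, and its cost is the sum of their costs. For a finite set $Q$, let $\mathrm{cost}(X,Q)=\sum_{x\in X} w(x)\min_{q\in Q}\|x-q\|^2$.

For disjoint $A$ and $B$, let $\Delta(A,B)=\mathrm{cost}(A\cup B)-\mathrm{cost}(A)-\mathrm{cost}(B)$. This is both the cost of a merge and the gain of the reverse split. It is standard that
$$\Delta(A,B)=\frac{w(A)w(B)}{w(A)+w(B)}\|\mu(A)-\mu(B)\|^2=\min_p\Big(w(A)\|\mu(A)-p\|^2+w(B)\|\mu(B)-p\|^2\Big),\tag{1}$$
with the minimum at $p=\mu(A\cup B)$.

A data set is *tie-free* if distinct clusterings of it have distinct costs. For any fixed weights and dimension, almost every data set is tie-free. Indeed, the cost is a polynomial in the positions, and it involves $\langle x,y\rangle$ exactly when $x$ and $y$ share a cluster.

**Definition 1** ($k$-clustering function). *A $k$-clustering function $F$ assigns to every data set $X$ and every $1\le k\le|X|$ a probability distribution $F(X,k)$ over the $k$-clusterings of $X$. An* output *of $F$ is a clustering that has positive probability.*

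Deterministic functions are those whose distributions are point masses.

### 2.1 Properties of Clustering Functions

**Locality** [1, 2]: $F$ is *local* if the following holds whenever $X'\subseteq X$ is, with positive probability, a union of exactly $k'$ clusters of $F(X,k)$. Conditioned on that event, those clusters are distributed as $F(X',k')$. We use only two consequences.

- (L1) Every nonempty subcollection of an output is an output on its union.
- (L2) If $X'$ is a union of $k'$ clusters of an output of $F(X,k)$, then every output of $F(X',k')$ is contained in some output of $F(X,k)$.

**Lloyd stability**: A clustering is *Lloyd-stable* if every point is at least as close to the centroid of its own cluster as to any other centroid. $F$ is Lloyd-stable if all its outputs are. The Lloyd method stops only at such clusterings.

**Frugality**: This property says that a function does not spend a cluster on a tiny gain while a far larger gain is available. $F$ is *frugal* if there is a constant $\beta$ such that, in every output,
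$$\Delta(T,S\setminus T)\le\beta\,\Delta(A,B)$$
for every nonempty proper subset $T$ of a cluster $S$ and all distinct clusters $A,B$. The constant may be arbitrarily large. By (1), frugality implies
$$w(T)\|\mu(T)-\mu(S)\|^2\le\beta\,\Delta(A,B).\tag{2}$$

**Swap optimality**: $F$ is *swap-optimal* if each output $C$ on $X$ has $\mathrm{cost}(C)\le \mathrm{cost}(X,Q)$ for every $Q$ obtained by moving at most one of its centroids to an arbitrary location.

## 3 A Characterization of $k$-Means

**Theorem 1.** *If $F$ is local, Lloyd-stable and frugal, then for every tie-free $X$ and every $k$, the only output of $F(X,k)$ is the $k$-clustering of minimum cost. Conversely, the function that returns a uniformly random $k$-clustering of minimum cost has all three properties.*

We prove the first statement in Section 4. The converse rests on the following lemma.

**Lemma 1.** *A swap-optimal function is Lloyd-stable, and is frugal with $\beta=16$.*

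*Proof.* Moving no centroid gives Lloyd stability. For frugality, assume by symmetry that $w(B)\le w(A)$ and $w(T)\le w(S\setminus T)$. Put $d=w(B)\|\mu(A)-\mu(B)\|^2\le2\Delta(A,B)$.

Move the centroid of $B$ to $\mu(T)$. Assigning $B$ to $\mu(A)$ raises the cost by $d$. Then assigning $T$ to $\mu(T)$ lowers it by $w(T)\|\mu(T)-c\|^2$, where $c=\mu(A)$ if $S=B$ and $c=\mu(S)$ otherwise. So this quantity is at most $d$. In both cases $w(T)\|\mu(T)-\mu(S)\|^2\le4d$, and hence $\Delta(T,S\setminus T)\le8d$. $\square$

Optimal clusterings are swap-optimal. Moreover, suppose that $X'$ is a union of $k'$ clusters of an optimal $k$-clustering. The optimal clusterings with this property are exactly the unions of an optimal $k'$-clustering of $X'$ with an optimal $(k-k')$-clustering of $X\setminus X'$. The uniform distribution is therefore local, which proves the converse. Lemma 1 also yields a characterization by two properties.

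**Corollary 1.** *A local, swap-optimal function outputs the $k$-means optimum on every tie-free data set.*

| Function | local | Lloyd-stable | frugal |
|---|---|---|---|
| Optimal $k$-means | ✓ | ✓ | ✓ |
| A costliest swap-optimal clustering | X | ✓ | ✓ |
| Optimal $k$-means after doubling the first coordinate | ✓ | X | ✓ |

Figure 1: Neither locality nor Lloyd stability can be dropped from Theorem 1. The last two functions miss the optimum on suitable small perturbations of the four corners of a square. The last one is frugal because doubling a coordinate changes $\Delta$ by a factor of at most 4.

We do not know whether frugality follows from the other two properties, or whether the restriction to tie-free data is needed. The hardness result of Section 5 uses neither.

## 4 Proof of the Characterization

We enlarge the data with light points, called probes. A probe joins a cluster whose center is close enough, and otherwise joins a heavy private anchor. By locality, inserting probes either changes nothing or brings a center close to a new probe. This lets us walk a center of a suboptimal output toward a better position.

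The density of probes must rise while the walk increases the cost on $X$, and may fall while the walk decreases it. Because the destination is better than the start, the density reaches zero on the way. This will give a contradiction.

### 4.1 Probes and anchors

Fix $R>0$ and $\Lambda=20R$. We consider data sets with three kinds of points.

- An *ordinary point* lies within $R$ of the origin.
- A *probe* $z$ lies within $R$ of $\Lambda u_z$.
- A probe $z$ may have one *anchor* within $R$ of $\Lambda(u_z+v_z)$, and one within $R$ of $\Lambda(u_z-v_z)$.

The vectors $u_z,v_z$, over all probes, are orthonormal. We require the anchors to be *$\tau$-dominant* for some $\tau\le R$: every subset that contains an anchor has its centroid within $\tau$ of its heaviest anchor. Given a bound on the total weight of the other points, this holds if the anchors take distinct weights from a sequence that grows fast enough.

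**Lemma 2.** *Suppose there are $N$ anchors, and let $k\ge1$. Every Lloyd-stable $(k+N)$-clustering has exactly $k$ clusters without anchors. Each other cluster consists of one anchor, possibly together with its own probe.*

*Proof.* Some cluster has no anchor. Its centroid $\mu$ is within $R$ of $\Lambda\sum_z\alpha_zu_z$, where $\alpha_z\ge0$ and $\sum_z\alpha_z\le1$. Now take a cluster with heaviest anchor $e$, and suppose it contains a point other than $e$ and the probe of $e$. That point satisfies the following bounds.

| Type of point | Distance to its own centroid is at least | Distance to $\mu$ is at most |
|---|---|---|
| anchor | $2\Lambda-3R$ | $\sqrt3\Lambda+2R$ |
| probe | $\sqrt3\Lambda-3R$ | $\sqrt2\Lambda+2R$ |
| ordinary | $\sqrt2\Lambda-3R$ | $\Lambda+2R$ |

Each row contradicts stability. $\square$

Let $F$ be local and Lloyd-stable. A *state* of such a data set is an output with $k+N$ clusters. Its $k$ clusters without anchors are *free*, and the probes in them are *attached*.

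**Lemma 3.** *Let $D$ be a state.*

1. *(Deletion) Removing unattached probes with their anchors, or removing anchors of attached probes, leaves a state with the same free clusters.*
2. *(Insertion) After new probes are added with their anchors, there is a state in which either a new probe is attached or the free clusters are those of $D$.*

*Proof.* Deletion removes whole clusters, so (L1) applies. For insertion, take any state of the larger data set. If no new probe is attached, then the old data set is a union of $|D|$ of its clusters. By (L2), some state contains $D$. $\square$

For the rest of Section 4, $F$ is also frugal, $X$ is tie-free, and $2\le k<|X|$. The other values of $k$ are trivial. Let $V\supseteq X$ be a subspace of finite dimension at least 2. Choose $R$ so that $X$ lies in the open ball $\mathcal B\subset V$ of radius $R/2$ about the origin.

The ordinary points are the points of $X$. All $u_z,v_z$ are orthogonal to $V$, and each probe has the form $z=y_z+\Lambda u_z$, with *site* $y_z\in\mathcal B$. A point of $X$ is its own site. An anchor of *range* $\rho\le R/2$ is a point $z\pm\sqrt{\Lambda^2+\rho^2}\,v_z$. The range of a probe is the least range of its anchors. The *center* of a free cluster is the projection of its centroid onto $V$.

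In every state, two points of $X$ share a free cluster. Apply (2) with $T$ consisting of the one farther from the centroid. This gives a constant $b>0$, depending only on $X$ and $\beta$, such that
$$\Delta(A,B)\ge b\quad\text{for all distinct free clusters }A,B.\tag{3}$$
Distances are bounded, so by (1) the weights of free clusters are bounded below by a positive constant.

Suppose that every probe weighs at most $\omega$, and that $\tau\le\omega$. A free cluster $S$ with center $c$ has centroid $c+\Lambda\sum_z\alpha_zu_z$, where $0\le \alpha_z\le\omega/w(S)$ and $\sum_z\alpha_z\le1$. Therefore
$$w(S)\|\mu(S)-c\|^2\le\Lambda^2\omega,\qquad \|z-\mu(S)\|^2=\Lambda^2+\|y_z-c\|^2+O(\omega)\tag{4}$$
for every probe $z$. Lloyd stability now gives three rules, each valid up to an error of $O(\omega)$ in squared distances.

- (a) A point of a free cluster belongs to a center nearest to its site.
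- (b) The center of an attached probe is within the probe's range of its site.
- (c) If some center is within a probe's range of its site, then the probe is attached.

For $A\subseteq X$ and $c\in\mathcal B$, define the *pull* $\pi(A,c)=\sum_{x\in A}w(x)(x-c)$. Its norm is at most $K=R\,w(X)$. A free cluster $S$ with center $c$ satisfies the balance equation
$$\pi(S\cap X,c)+\sum_{z\in S\setminus X}w(z)(y_z-c)=0.\tag{5}$$

### 4.2 Pins

From now on, objects depend on an index $n\to\infty$, which we usually omit. We pass to subsequences freely.

Let $\gamma=b/4$. A *cloud at $p$* is a sequence $Z$ of sets of probes whose sites tend uniformly to $p$, whose largest weight tends to 0, and which is *tight*. Tightness means that, for some points $p^{(n)}\to p$,
$$\Big\|\sum_{z\in T}w(z)(y_z-p^{(n)})\Big\|^2\le\gamma\,w(T)\quad\text{for all }T\subseteq Z.$$
It ensures that a cloud is not worth a second center. A cloud is a *pin* if $w(Z)\to\infty$. A *system* consists of clouds $Z^1,\dots,Z^j$ at distinct points $p_1,\dots,p_j$, with $j\le k$ and $w(Z^{i+1})=o(w(Z^i))$.

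**Lemma 4.** *Consider outputs with $k$ clusters on the union of $X$ and a system, and suppose that their centers converge. Then the $k$ limits are distinct and include the location of every pin. For large $n$, each pin is contained in the cluster whose center tends to its location.*

*Proof.* We may assume that every cloud is either a pin or has bounded weight.

Suppose first that the centers of two clusters $A,B$ tend to the same point $p$. Suppose also that their points outside the cloud at $p$ weigh $O(m)$, where $m\ge1$. If there is no cloud at $p$, use the empty cloud with $p^{(n)}=p$. Let $r\to0$ be the distance from $p^{(n)}$ to the center of $A$. Tightness gives $w(A)r\le\sqrt{\gamma w(A)}+O(m)$. Multiplying by $r$, we get
$$w(A)r^2\le\tfrac12\big(\gamma+w(A)r^2\big)+o(m),$$
so $w(A)r^2\le\gamma+o(m)$. The same holds for $B$. By (1) and (4),
$$\Delta(A,B)\le2\gamma+o(m).\tag{6}$$

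Now suppose that no center tends to the location of some pin. Let $Z^i$ be the first such pin, and let $m=w(Z^i)$. Some cluster contains weight at least $m/k$ of $Z^i$. By (2), every pair of clusters has $\Delta=\Omega(m)$, and so every cluster weighs $\Omega(m)$.

By (a), for $l<i$ the probes of $Z^l$ belong only to centers that tend to $p_l$. Consider a cluster whose center tends to none of $p_1,\dots,p_{i-1}$. Up to weight $o(m)$ it consists of probes of $Z^i$, so its center tends to $p_i$, which we excluded. Thus the $k$ centers have at most $i-1<k$ limits. Two of them share a limit, and (6) gives $\Delta=o(m)$, a contradiction.

So some center tends to each pin. If two centers shared a limit, then by (a) we could apply (6) with $m=1$, contradicting (3). The last assertion follows from (a). $\square$

By (L1), Lemma 4 also applies to the free clusters of states whose attached probes form a system.

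Let $P=(p_1,\dots,p_j)$. A *$P$-solution* assigns some points of $X$ to the $p_i$ and partitions the rest into at most $k-j$ clusters. Its *value* is the cost of those clusters plus the weighted squared distances from the assigned points to their $p_i$. Let $\mathrm{OPT}(P)$ be the least value. Call $P$ *tie-free* if distinct $P$-solutions have distinct values.

If all the clouds in Lemma 4 are pins, then for large $n$ the output induces a $P$-solution: the points of $X$ clustered with $Z^i$ are assigned to $p_i$.

**Lemma 5.** *Let $P$ be tie-free, and consider outputs with $k$ clusters on the union of $X$ and a system of pins at $P$. For large $n$, they induce the optimal $P$-solution.*

The case $j=0$ is the first statement of Theorem 1.

### 4.3 Moving a center

We prove Lemma 5 by downward induction on $j$. Write $Z$ for the union of the pins and $D$ for the outputs. If the lemma fails, then along a subsequence $D$ induces a fixed suboptimal solution, and its centers tend to a set $Q\supseteq P$ of $k$ points. By (a), the value of that solution is $\mathrm{cost}(X,Q)$.

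If $j=k$, then $Q=P$ and this value is optimal. So assume that $j<k$ and that the lemma holds for $j+1$ pins.

**Step 1: a segment.** Let $\Psi(y)=\mathrm{OPT}(P,y)$, and let $O$ be the optimal $P$-solution. Its value is positive, since $|X|>k$. It has exactly $k-j$ unassigned clusters, because otherwise splitting off a point would improve it.

Given a $(P,y)$-solution, we can *release* the set $A$ assigned to $y$, turning it into a cluster. This produces a $P$-solution and lowers the value by $w(A)\|y-\mu(A)\|^2$, read as 0 if $A$ is empty. Hence $\Psi\ge\mathrm{OPT}(P)$, with equality exactly at the $k-j$ centroids of $O$.

Since $\mathrm{cost}(X,Q)>\mathrm{OPT}(P)$, some $c_0\in Q\setminus P$ is not one of these centroids. Thus $\Psi(c_0)>\mathrm{OPT}(P)$. The corresponding cluster of $D$ contains no probes, so its center is exactly $c_0$.

The values of distinct $(P,y)$-solutions are distinct polynomials in $y$. Indeed, equal polynomials have equal minima, so they release to the same $P$-solution. The two sets assigned to $y$ would then be distinct clusters of that solution with the same centroid, and merging them would create a tie.

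We can therefore choose $c_1\in\mathcal B$, near a centroid of $O$, such that $\Psi(c_1)<\Psi(c_0)$, the list $(P,c_1)$ is tie-free, and the line through $c_0$ and $c_1$ misses $P$. Write this line as $y(t)=c_0+t\theta$, where $\|\theta\|=1$ and $y(\ell)=c_1$ with $\ell>0$. Put $g(t)=\Psi(y(t))$.

Call $t\in[0,\ell]$ *exceptional* if $(P,y(t))$ is not tie-free, or if $\langle\pi(A,y(t)),\theta\rangle=0$ for some nonempty $A\subseteq X$. There are finitely many exceptional points, and 0 is one of them. The function $g$ is continuous and piecewise quadratic. At every other $t$,
$$g'(t)=-2\langle\pi(A,y(t)),\theta\rangle,\tag{7}$$
where $A$ is the set assigned to $y(t)$ in the optimal $(P,y(t))$-solution.

**Step 2: holds.** Let $\rho_0\to0$ so slowly that every probe of $Z$ weighs at most $\omega=\rho_0^8$ and, if $j\ge1$, $\rho_0^3w(Z^j)\to\infty$. To *place* weight at a site means to divide it among new probes of weight at most $\omega$. All anchors will be $\omega$-dominant for non-anchor weight up to $w(X\cup Z)+\rho_0^{-3}$. The added probes present at any one time will weigh $O(\rho_0^{-2})$.

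For a constant multiple $\rho$ of $\rho_0$, let $\rho^+=(\rho^2+\rho^{5/2})^{1/2}$. A *hold at $t$ of scale $\rho$* is a sequence of states on $X\cup Z\cup G$ and the anchors of $G$, where the set of probes $G$, called the *guard*, satisfies the following.

- Its sites lie on the line, within $O(\rho^2)$ of $y(t)$, and its range is $\rho^+$.
- Its weight satisfies $10K\le\rho\,w(G)=O(1)$.
- It is attached to one center, which lies within $\rho$ of $y(t)$.

There is a hold at 0 of scale $\rho=\rho_0$. To see this, place weight $10K/\rho$ at $c_0$, give each probe anchors of ranges $\rho^2$ and $\rho^+$, and insert these probes into $D$. By (c), the free clusters cannot remain those of $D$. So a new probe is attached to a center $c=c_0+O(\rho^2)$.

By Lemma 4, no other center tends to $c_0$, and the cluster of $c$ contains no probe of $Z$. Let $A$ be its intersection with $X$. Then (5) gives $\pi(A,c)=O(\rho)$. There are finitely many sets $A$, so $\pi(A,c_0)=0$ for large $n$, and (5) forces $c=c_0$. Hence all the new probes are attached. Deleting their anchors of range $\rho^2$ gives the hold.

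Let $t_0$ be the largest exceptional point that has a hold and satisfies $g(t_0)>g(\ell)$. Let $\rho$ and $G$ be the scale and guard of that hold, and fix a constant $K'\ge2\rho\,w(G)$. We will produce a larger such point, which is a contradiction.

**Step 3: a track.** Fix an integer $L$ so large that $\delta=3\max_{[0,\ell]}g/L$ is at most $\gamma/81$. Put $M=40L(K+K')$, and fix $0<\varepsilon<(g(t_0)-g(\ell))/2$. Choose a continuous function $\varphi$ on $[t_0,\ell]$ such that

- $\varphi>g'$ at non-exceptional points,
- $\varphi\ge M$ at exceptional points, and
- $\int_{t_0}^{\ell}(\varphi-g')\le\varepsilon$.

It suffices to raise $g'$ slightly and add narrow peaks at the exceptional points.

Let $f(t)=\varepsilon_0+\int_{t_0}^t\varphi$. By Sard's theorem, we can choose $\varepsilon_0\in(0,\varepsilon)$ so that 0 is a regular value of $f$. We have
$$f(t)\le g(t)-g(t_0)+2\varepsilon<g(t)-g(\ell).$$
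So $f$ has a first zero $t_1\in(t_0,\ell)$, and $g>g(\ell)$ on $[t_0,t_1]$. Also $\varphi(t_1)<0$, so $t_1$ is not exceptional. Redefine $f$ to be 0 outside $[t_0,t_1]$.

The *track* has $L$ levels. For $1\le i\le L$, put
$$\rho_i=2^{1-i}\rho,\qquad \kappa_i=\frac{3}{4L\rho_i^3},\qquad h=\rho^4.$$
Level $i$ places weight $\kappa_if(t')h$ at $y(t')$ for each $t'\in h\mathbb Z$. Its probes have anchors of ranges $\rho_i$ and $(C\rho)^+$. Here $C\ge2$ is a constant such that $C\|\pi(A,y(t))\|>10K$ whenever $t$ is exceptional and this pull is nonzero.

The *window* $W(s)$ consists of the probes of each level $i$ with $|t'-s|\le\rho_i$.

The purpose of the levels is to make $W(s)\cup W(s+h)$ tight about $y(s)$. Its level $i$ weighs at most $\delta/\rho_i^2$ and has sites within $2\rho_i$ of $y(s)$. So, for a subset $T$ of weight $m$, summing two geometric series gives
$$\Big\|\sum_{z\in T}w(z)(y_z-y(s))\Big\|\le2\sum_i\min(m\rho_i,\delta/\rho_i)\le8\sqrt{\delta m}.$$
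If $|s-t_0|\le3\rho$, then including guard probes in $T$ adds at most $4\rho\sqrt{m\,w(G)}=o(\sqrt m)$. Tightness holds in both cases.

**Step 4: the walk.** Start from the hold with $s=t_0-2\rho$, so that $W(s)$ is empty. *Mark* the center to which the guard is attached. We write $c$ for the marked center and $\sigma=\langle c-c_0,\theta\rangle$ for its coordinate along the line. Repeat the following.

1. Insert $W(s+h)\setminus W(s)$, using Lemma 3. If a new probe is attached, move the mark to its center. Otherwise the free clusters and the mark are unchanged.
2. Call the probes of $W(s)\setminus W(s+h)$ *expired*. If $s\ge t_0+2\rho$ and the guard is still present, it is expired too.
3. If $\sigma<s+2h$ or an expired probe is attached, stop. Otherwise delete the expired probes and increase $s$ by $h$.

By (b), three facts hold throughout. The marked cluster contains a track or guard probe. We have $\sigma\ge s-h$. Finally, $c$ is within $\rho+o(h)$ of the half-line $\{y(t'):t'\ge t_0\}$. Windows beyond $t_1+\rho$ are empty, so the walk stops.

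Consider the state at which it stops. Along a subsequence, $s\to t\in[t_0,t_1]$, all centers converge, and the marked cluster meets $X$ in a fixed set $A$. The attached track and guard probes form a cloud at $y(t)$, which extends the system of pins. By Lemma 4, $c$ is the only center that tends to $y(t)$. Its cluster therefore contains the whole cloud and no probe of $Z$.

If $\sigma\ge s+2h$, then no expired probe is within range of $c$, and the walk would have continued. Hence $|\sigma-s|\le2h$.

Write $c=y(\sigma)+\zeta$ with $\zeta\perp\theta$. Put $r=\|\zeta\|\le\rho+o(h)$ and $a_i=\sqrt{\max(0,\rho_i^2-r^2)}$. By (b) and (c), the attached probes of level $i$ are those with $|t'-\sigma|\le a_i$, apart from parameters within $O(\rho^4)$ of the two endpoints.

Let $m$ be the attached track weight, and let $J$ be the $\theta$-component of the track's contribution to (5). Since $f$ has bounded variation, comparing sums with integrals gives
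$$m=\sum_i\kappa_i\int_{-a_i}^{a_i}f(\sigma+u)\,du+O(\rho),\qquad
J=\sum_i\kappa_i\int_0^{a_i}u\big(f(\sigma+u)-f(\sigma-u)\big)\,du+O(\rho^2).\tag{8}$$
Define $m_G$ and $J_G$ in the same way for the guard. They vanish for large $n$ if $t>t_0$. All these sites lie on the line, so (5) becomes
$$J+J_G=-\langle\pi(A,c),\theta\rangle,\qquad (m+m_G)\zeta=\pi(A,c)^\perp,\tag{9}$$
where $\perp$ denotes the component orthogonal to $\theta$. In particular, $(m+m_G)r\le K$.

Suppose that $m\to\infty$ and that $t$ is not exceptional. Then the cloud is a pin, and the induction hypothesis shows that $A$ is the set in (7). Thus
$$J\to g'(t)/2<\varphi(t)/2\qquad\text{if $m\to\infty$ and $t$ is not exceptional.}\tag{10}$$

**Step 5: where the walk can stop.** We exclude four cases. The remaining case will give a new hold.

*(i) $t=t_1$.* If $A\ne\emptyset$, then $\pi(A,y(t_1))\ne0$. The probes contribute $O(m\rho)$ to (5), so $m\to\infty$. If $A=\emptyset$, then $c$ is an average of track sites, so $r=0$ and $\sigma\le t_1$. Since $\varphi(t_1)<0$, (8) gives $m=\Omega(1/\rho)$. Either way, (10) applies.

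Near $t_1$, the slope of $f$ is at least $\varphi(t_1)-o(1)$. Also $\varphi(t_1)<0$ and $\sum_i\kappa_i\int_0^{a_i}2u^2\,du\le\frac12$. So (8) gives $J\ge\varphi(t_1)/2-o(1)$, contradicting (10).

*(ii) $t=t_0$, $r\le\rho/10$ and $\sigma\ge t_0-\rho/4$.* Near $t_0$ the function $f$ is nondecreasing, so every level contributes a nonnegative integral to $J$. For $u\in[\rho/4,\rho/2]$ and large $n$, we have $f(\sigma+u)-f(\sigma-u)\ge Mu$. Level 1 alone then gives
$$J\ge \frac{7M}{256L}-o(1)>K+K'.$$
Since $|J_G|\le K'$, this contradicts (9).

*(iii) $\sigma\le t_0+\rho^{5/4}/2$.* Here $t=t_0$ and $\|c-y(t_0)\|^2\le\rho^2+\rho^{5/2}/4+o(\rho^3)$. By (c), the whole guard is attached. Hence $r\le K/w(G)\le\rho/10$. Also $J\ge-o(1)$ and $J_G=w(G)(t_0-\sigma+O(\rho^2))$, so (9) gives $t_0-\sigma\le\rho/4$. This is case (ii).

We may now assume that $t<t_1$ and $\sigma>t_0+\rho^{5/4}/2$. Then $f$ is bounded below by a positive constant on $[\sigma,\sigma+\rho]$. From (8) and $mr\le K$ we get $a_1r=O(\rho^3)$. So, along a subsequence, either $r=O(\rho^2)$ or $a_1=O(\rho^2)$.

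*(iv) $r=O(\rho^2)$.* By (ii), $t>t_0$. Since $a_i/\rho_i\to1$ for every $i$, (8) gives $m\to\infty$ and $J\to\varphi(t)/2$. By (9), $\varphi(t)\le2K<M$, so $t$ is not exceptional. This contradicts (10).

It remains to treat $a_1=O(\rho^2)$, when the center lies at the edge of the track's range. In this case $r/\rho\to1$, only level 1 of the track is attached, and $J=O(\rho^2)$.

The guard lies behind $c$, so $J_G\le0$. If a guard probe is attached, then (b) gives $\sigma-t_0=O(\rho^{5/4})$. As $m_G\le K/r$, we have $J_G=o(1)$ in any case. By (9), $\langle\pi(A,y(t)),\theta\rangle=0$.

On the other hand, $\pi(A,y(t))\ne0$. Otherwise $\pi(A,c)^\perp=-w(A)\zeta$, and (9) would force $\zeta=0$. So $A\ne\emptyset$, and $t$ is exceptional. Moreover,
$$w(A)(\sigma-t)=J+J_G\le O(\rho^2).$$
This rules out $t=t_0$. Hence the guard has been deleted, $\sigma=t+O(\rho^2)$, and $m\rho\to\|\pi(A,y(t))\|$.

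Now delete the unattached track probes, and delete the anchors of range $\rho$ of the attached ones. The remaining track probes have range $(C\rho)^+$, and their sites lie within $O(\rho^2)$ of $y(t)$. By the choice of $C$, they are the guard of a hold at $t$ of scale $C\rho$.

Since $t>t_0$ and $g(t)>g(\ell)$, this contradicts the choice of $t_0$. Lemma 5 and Theorem 1 follow. $\square$

## 5 An Impossibility Result for the Lloyd Method

We now drop frugality. In this section, $F$ need only be defined on data with rational coordinates and weights.

**Theorem 2.** *Given a graph, one can construct in polynomial time a weighted data set $X$ and a number $k$ with the following property. For every local, Lloyd-stable $F$, the distribution $F(X,k)$ has a single output, and one of its clusters lists one side of a maximum cut. Hence computing an output of any such $F$ is NP-hard, when $k$ and the dimension are part of the input and weights are written in binary.*

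*Proof.* **The data set.** Let the graph have $n$ vertices. Orient its edges, and let $b_i$ be the signed incidence vector of vertex $i$. Then $\|\sum_{i\in A}b_i\|^2=\mathrm{cut}(A)$. Put $R=n+10$, $\Lambda=20R$, $H=\Lambda^4$ and $k=n+1$.

The data set $X$ consists of the origin with weight $H$, probes $x_i=b_i+\Lambda u_i$ of weight 1, and anchors $x_i+\sqrt{q_i}\,v_i$ of weight $\Gamma^i$. The vectors $u_i,v_i$ are new coordinate vectors. The number $\Gamma=2^{\mathrm{poly}(n)}$ is fixed below.

By Lemma 2, every stable $k$-clustering has one free cluster. It consists of the origin and $\{x_i:i\in A\}$ for some set $A$. Call this clustering $C_A$, and define
$$E_A(c)=H\|c\|^2+\sum_{i\in A}\|x_i-c\|^2+\sum_{i\notin A}q_i=e_A+(H+|A|)\|c-\mu_A\|^2 .$$
Here $\mu_A$ is the free centroid, and $\|\mu_A\|\le1$. If $q_i=\|x_i\|^2-\Lambda^2/H$, then
$$e_A=\sum_iq_i-\frac{\mathrm{cut}(A)}H+\frac{|A|\,(\mathrm{cut}(A)+\Lambda^2|A|)}{H(H+|A|)} .$$
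The last term is at most $1/(200H)$, and unequal values of $e_A$ differ by at least $1/(4H^3)$.

Increase $q_i$ by $2^{-i}/(8H^3)$, and round $\sqrt{q_i}$ to polynomially many bits. The minimizer $A^*$ of $e_A$ is then a maximum cut, and every other $A$ has $e_A\ge e_{A^*}+g$, where $g=2^{-n}/(16H^3)$.

We will enlarge $X$ by probes with one anchor each, so that every stable clustering with one free cluster contains $C_{A^*}$. By (L2), $C_{A^*}$ is then the only output of $F(X,k)$.

**The enlargement.** Let $V$ be the span of the $x_i$. We describe a point $c\in V$ by $s=c-\mu_{A^*}$, and regard $E_A$ as a function of $s$. Put
$$N=H+n,\qquad m=H+|A^*|,\qquad \Phi(s)=\min_AE_A(s)-e_{A^*}.$$
Then $\min(g,m\|s\|^2)\le\Phi(s)\le m\|s\|^2$. Let $\varepsilon=g/4$, $\eta=(g/N)^3$ and $\rho=\eta^2$, and define the Lipschitz function
$$f(s)=\max\Big(0,\ \min\big(\Phi((1+\eta)s)-\varepsilon\|s\|,\ \ 16N(4-\|s\|)\big)\Big).$$
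It is positive exactly when $r_0<\|s\|<4$, where $r_0=\varepsilon/(m(1+\eta)^2)$. The second term of the minimum matters only when $\|s\|\ge3$.

Let $\kappa^{-1}=\int_{\|u\|\le\rho}(\rho^2-\|u\|^2)\,du$, integrating over $V$. As in Section 4.1, add probes of range $\rho$, with sites on a fine grid in $V$ and weights that discretize the density $\kappa f$. Below, $o(1)$ refers to the mesh tending to 0 and the weights of the new anchors tending to infinity. The free cluster contains the origin, so rules (b) and (c) hold for the new probes with error $o(1)$.

The total weight of the new probes is at most $2^{\mathrm{poly}(n)}$, independently of $\Gamma$. So $\Gamma=2^{\mathrm{poly}(n)}$ suffices to make the anchors $\tau$-dominant with $\tau=\eta^2/(10n\Lambda)$.

Take a stable clustering with one free cluster. Let $s$ describe its center, and let $A$ index the $x_i$ in that cluster. Then $\|s\|\le4$. Stability at the points $x_i$ gives
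$$E_A(s)\le\min_{A'}E_{A'}(s)+\eta^2.\tag{11}$$
If $\|s\|\le2r_0$, then the right side is less than $e_{A^*}+g$, so $A=A^*$.

The balance equation and integration by parts give
$$\nabla E_A(s)=2\kappa\int_{\|u\|\le\rho}u\,f(s+u)\,du+o(1)=\kappa\int_{\|u\|\le\rho}(\rho^2-\|u\|^2)\,\nabla f(s+u)\,du+o(1),\tag{12}$$
uniformly over stable clusterings. Thus, up to $o(1)$, $\nabla E_A(s)$ is an average of gradients of $f$ near $s$.

Suppose that $\|s\|\ge r_0/2$. We claim that, for almost every $s'$ within $\rho$ of $s$,
$$\langle\nabla f(s'),s\rangle\le\langle\nabla E_A(s),s\rangle-\varepsilon r_0/4.\tag{13}$$
There are three cases.

1. Suppose $\|s'\|<r_0$. The left side of (13) is 0. Also $A=A^*$, so $\langle\nabla E_A(s),s\rangle=2m\|s\|^2\ge\varepsilon r_0/4$.

2. Suppose $\|s'\|\ge3$ and $\nabla f(s')$ is 0 or the gradient of $16N(4-\|s'\|)$. The left side is at most 0, while $\langle\nabla E_A(s),s\rangle\ge2\|s\|(\|s\|-2)\ge1$.

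3. Otherwise $\nabla f(s')=(1+\eta)\nabla E_{A'}(s'')-\varepsilon s'/\|s'\|$, where $s''=(1+\eta)s'$ and $A'$ minimizes $E_{A'}(s'')$. The difference $E_{A'}-E_A$ is at most 0 at $s''$, and at least $-\eta^2$ at $s$ by (11). We have $s''-s=\eta s+O(\eta^2)$, and the gradients and Hessians of $E_A$ and $E_{A'}$ are $O(N)$ in this region. Taylor's formula gives $\langle\nabla E_{A'}(s)-\nabla E_A(s),s\rangle\le O(N\eta)$. Therefore
$$\langle\nabla f(s'),s\rangle\le\langle\nabla E_A(s),s\rangle+O(N\eta)-\varepsilon(\|s\|-2\rho).$$
This implies (13), because $N\eta=g^3/N^2$ while $\varepsilon r_0\ge g^2/(32N)$.

For a fine enough grid, (13) contradicts (12). Hence $\|s\|<r_0/2$. Then $A=A^*$, and no new probe is within range of the center. So the clustering contains $C_{A^*}$.

Every unstable clustering violates a strict inequality, and there are finitely many clusterings. We may therefore perturb the new points and weights to rational values. $\square$

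The Lloyd method alternately assigns points to their nearest centers and replaces the centers by the centroids of the nonempty clusters. It defines a $k$-clustering function when its initialization never causes it to lose a cluster.

**Corollary 2.** *Unless P = NP, there is no polynomial-time initialization, deterministic or randomized, with which the Lloyd method is a local $k$-clustering function on weighted Euclidean data.*

*Proof.* We show that on the data set $X$ of Theorem 2, a run that loses no cluster stops within $n+3$ iterations.

By the bounds in Lemma 2, an anchor that is heaviest in its cluster stays with its center. Every other anchor moves to the centroid of a cluster without anchors. So the number of clusters containing anchors grows until it equals $n$. One more iteration then produces some $C_A$.

Every $C_A$ is a fixed point. For $i\notin A$ we have $\langle x_i,\mu_A\rangle\le0$, so $\|x_i-\mu_A\|^2>q_i$. For $i\in A$ we have $\langle x_i,\mu_A\rangle\ge\Lambda^2/(H+n)$, so
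$$\|x_i-\mu_A\|^2<\|x_i\|^2-\tfrac32\Lambda^2/H<q_i.$$

If the method were local, then by Theorem 2 every run would end at $C_{A^*}$. Fixing the random bits arbitrarily would give a polynomial-time algorithm for maximum cut. $\square$
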